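\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KG}{\mathsf{K}_{\mathrm{G}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Dimension-Free Converse to the Contraction Principle\\ for Recurrent Fredholm Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
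Recurrent Fredholm Neural Networks solve the integral equation $f=g+\T_KG(f)$ by unrolling the Picard iteration. Their convergence rests on a contraction hypothesis involving the kernel $K$ and the Lipschitz constant $L$ of $G$. We show that, for uniform convergence, the best weighted form of this hypothesis can be weakened by at most an absolute factor. Let $r(K)$ be the infimum of the norms of $\T_K$ on weighted $L^2$ spaces, so that $Lr(K)<1$ is sufficient. Suppose that $Lr(K)>(\frac32+\sqrt2)\KG$, where $\KG$ is Grothendieck's constant; this threshold is less than $5.2$. For every such square-integrable kernel we construct an $L$-Lipschitz non-linearity, depending on the spatial point but identical in all layers, for which the network diverges exponentially. If the rows of $K$ are bounded in $L^2$, a bounded $L$-Lipschitz $G$ without spatial dependence makes uniform convergence over the inputs fail. On a finite grid such a $G$ can make a solution unstable and, if the kernel has no zeros on the grid, can make uniform convergence fail on a segment of inputs. The threshold is independent of the dimension and of the number of nodes, and cannot be lowered below $\KG$. The Hilbert--Schmidt and row-sum conditions, by contrast, can be too strict by a factor $\sqrt N$ on $N$ nodes.
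\end{abstract}

\section{Introduction}

Neural operators approximate maps between function spaces \cite{lu,kovachki}, and a useful way to design them is to unroll a numerical method, so that the network inherits the method's convergence theory. Fredholm Neural Networks (Fredholm NNs) \cite{fnn} do this for the Picard iteration of the Fredholm Integral Equation (FIE)
\begin{equation}\label{fie}
f(x)=g(x)+\int_\D K(x,z)\,G(f(z))\,dz .
\end{equation}
In \cite{fredino}, Georgiou, Siettos and Yannacopoulos made $K$ and $G$ trainable and obtained the Fredholm Integral Neural Operators (FREDINOs). Their linear training problem is posed under the constraint $\|K\|_{L^2}<1$. Their non-linear approximation theorem assumes $C_KL<1$, where $C_K=\sup_x\int|K(x,z)|dz$ and $L$ is the Lipschitz constant of $G$. They also argue in the opposite direction, that the forward pass converges only for contractions \cite[Section 3.2]{fredino}. For a single equation and a fixed norm this is not so, as Volterra kernels show. However, their hypothesis sees the learned non-linearity only through $L$, and this suggests a precise question. If the network behaves well for every $L$-Lipschitz non-linearity, how far can $L\T_K$ be from a contraction?

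Several lines of work come close to this question. The classical converses of Banach's theorem \cite{bessaga,meyers} give a metric in which one given map contracts, but this metric depends on the map and need not come from a norm. For recurrent and implicit networks there are many sufficient conditions based on diagonal scaling and matrix inequalities \cite{barabanov,elghaoui,richardson}. Recently, in \cite{gokhale}, the authors gave sharp matrix inequalities for contraction in Euclidean norms. Necessity of diagonal scaling for stability is known when the adversary is stronger than a fixed function $G$. In \cite{megretski,shamma} it is proved for time-varying perturbations with memory. In \cite{friedland}, the best absolute norm of a matrix is characterized through its products with arbitrary sequences of diagonal sign matrices. By Grothendieck's inequality and a change of density, an absolute norm can be exchanged for a weighted Euclidean one at the cost of an absolute factor \cite{krivine,johnson}. These last results answer the question when the non-linearity may be \emph{changed from layer to layer}. For time-invariant perturbations, the known comparisons go the other way: the gap between the complex structured singular value and its diagonal scaling bound is unbounded \cite{treil}.

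Here we prove a dimension-free converse when \emph{the same memoryless non-linearity acts in every layer}, as it does in a Fredholm NN. To our knowledge, no such converse was known. Let $r(K)$ be the infimum of the weighted $L^2$ norms of the integral operator, and let
\begin{equation}\label{cstar}
C_*=\big(\tfrac32+\sqrt2\big)\KG<5.2 .
\end{equation}
If $Lr(K)<1$, the network converges geometrically. If $Lr(K)>C_*$, it diverges exponentially for some $L$-Lipschitz non-linearity that depends on the point $z$ (Theorem \ref{thm-blowup}). For non-linearities independent of $z$ we prove failure of uniform convergence when the rows of $K$ are bounded in $L^2$, and instability on every finite grid (Theorem \ref{thm-main}). The problem does not reduce exactly to the layer-dependent one: we give a network with six nodes that converges for every bounded $L$-Lipschitz $G$, although for one such $G$ its layer map is a contraction in no norm at all. The main idea is to build the non-linearity while the network runs. Each node uses up an interval of arguments, and we show that the state can be made to leave these intervals fast enough for the construction to continue.

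Section \ref{sec2} contains the notation and the tools from Grothendieck's inequality. The converse theorems are proved in Section \ref{sec3}, together with their extension to monotone non-linearities and Krasnosel'skii--Mann layers. Section \ref{sec4} tests their sharpness on examples, and Section \ref{sec5} states what remains open.

\section{Mathematical formulation and background}\label{sec2}

Let $\mu$ be a finite non-zero Borel measure on a compact set $\D\subset\R^d$, and let $\HH=L^2(\mu;\R)$, with norm $\|\cdot\|$. Throughout, $K\in L^2(\mu\otimes\mu)$ is real, so that
\[
(\T_Ku)(x)=\int_\D K(x,z)u(z)\,d\mu(z)
\]
is a compact operator on $\HH$. Lebesgue measure gives the FIE \eqref{fie}. The choice $\mu=\Delta z\sum_{j=1}^N\delta_{z_j}$ gives the network that is implemented in practice. In that case we say that we work \emph{on a grid}; then $\HH=\R^N$, and $\T_K$ is the weight matrix $W=(K(z_i,z_j)\Delta z)$. We write $\one$ for the constant function $1$ and $e_j$ for the coordinate vectors of $\R^N$.

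\subsection{Recurrent Fredholm NNs and weighted contractions}

\begin{definition}[Recurrent Fredholm NN \cite{fredino}]
For a Lipschitz function $G:\R\to\R$ and an input $g\in\HH$, the layers of the network are
\[
\F_0(g;G)=g,\qquad \F_{M+1}(g;G)=g+\T_K\,G\big(\F_M(g;G)\big).
\]
A \emph{node-dependent} $L$-Lipschitz non-linearity is a function $\varphi(z,t)$ that is measurable in $z$ and $L$-Lipschitz in $t$, with $\varphi(\cdot,0)\in\HH$. We write $\varphi(f)$ for $z\mapsto\varphi(z,f(z))$ and define $\F_M(g;\varphi)$ by the same recursion.
\end{definition}

\begin{definition}[Weighted contraction constant]
A \emph{weight} is a positive function $w$ with $w,1/w\in L^\infty(\mu)$. We set
\[
r(K)=\inf_w\|\T_K\|_{L^2(w\mu)\to L^2(w\mu)} .
\]
\end{definition}

A norm $\|\cdot\|_*$ equivalent to $\|\cdot\|$ is \emph{absolute} if $|u|\le|v|$ implies $\|u\|_*\le\|v\|_*$. The weighted norms are absolute.

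\begin{proposition}[Sufficiency]\label{prop-suff}
Suppose that $\rho=L\|\T_K\|_*<1$ for some absolute norm, as is the case when $Lr(K)<1$. Then, for every $L$-Lipschitz non-linearity $G$, node-dependent or not, the map $f\mapsto g+\T_KG(f)$ is a $\rho$-contraction, and its fixed point $f$ satisfies
\[
\|f-\F_M(g;G)\|_*\le\frac{\rho^M}{1-\rho}\,\|\T_KG(g)\|_* .
\]
If $G$ is bounded, the convergence is uniform in $g\in\HH$.
\end{proposition}

\begin{proof}
We have $|G(u)-G(v)|\le L|u-v|$ pointwise, so Banach's theorem applies.
\end{proof}

\subsection{Grothendieck's inequality and one-step expansion}

\begin{theorem}[Grothendieck's inequality; see \cite{pisier}]\label{thm-gi}
There is a least constant $\KG$ such that, for all real square matrices $(T_{ij})$ and all $a_i,b_j$ in the unit ball of $\ell^2$,
\[
\sum_{i,j}T_{ij}\langle a_i,b_j\rangle\le\KG\max_{|s'_i|,|s_j|\le1}\sum_{i,j}T_{ij}s'_is_j .
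\]
Moreover, $1.67<\KG\le\pi/(2\log(1+\sqrt2))<1.783$.
\end{theorem}

Approximation by simple functions gives the same inequality for integrals against a kernel in $L^1(\mu\otimes\mu)$, with measurable $a,b,s',s$. The next two lemmas adapt the scaling duality of robust control \cite{megretski,shamma} and the change-of-density method \cite{krivine,johnson}. We prove them in the form that we need.

\begin{lemma}[Dual certificate]\label{lem-dual}
Let $0<t<r(K)$. There is a non-zero $U\in L^2(\mu;\ell^2)$ such that $|\T_K^*U|\ge t|U|$ almost everywhere. Here the adjoint acts on each component, and $|\cdot|$ is the norm of $\ell^2$.
\end{lemma}

\begin{proof}
Put $S=\T_K^*$. Its norm on $L^2(w\mu)$ equals the norm of $\T_K$ on $L^2(w^{-1}\mu)$, so it exceeds $t$ for every weight. Consider the convex subset of $L^1(\mu)$
\[
\mathcal C=\Big\{\sum_{i=1}^k\big((Su_i)^2-t^2u_i^2\big):\ k\ge1,\ \sum_{i=1}^k\|u_i\|^2=1\Big\}.
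\]
Suppose that $\mathcal C$ is at distance $\delta>0$ from the cone of non-negative functions. The Hahn--Banach theorem gives $w\in L^\infty$ with $\int w(p-p')\,d\mu\le-\delta$ for all $p\in\mathcal C$ and all integrable $p'\ge0$. It follows that $w\ge0$ and
\[
\int w(Su)^2d\mu\le t^2\int wu^2d\mu-\delta\|u\|^2\qquad(u\in\HH).
\]
Then $w+\delta/\|S\|^2$ is a weight for which $S$ has norm at most $t$, a contradiction.

The distance is therefore zero. Passing from a family $(u_i)$ to the operator $\sum u_i\otimes u_i$, we obtain positive operators $P_n$ of trace one such that, for all measurable $E\subset\D$,
\[
\tr(S^*1_ES\,P_n)\ge t^2\tr(1_EP_n)-1/n .
\]
A subsequence converges weak$^*$, in the dual of the compact operators, to a positive trace class operator $P$. The left side converges because $S^*1_ES$ is compact. Taking $E=\D$ shows that $P\ne0$. Testing against finite rank projections below $1_E$ gives $\tr(1_EP)\le\liminf\tr(1_EP_n)$. Hence $\tr(S^*1_ESP)\ge t^2\tr(1_EP)$ for every $E$. Writing $P=\sum_{i\ge1}u_i\otimes u_i$, we may take $U=(u_1,u_2,\dots)$.
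\end{proof}

\begin{lemma}[One-step expansion]\label{lem-exp}
Let $0<A<r(K)/\KG$. There is a non-zero $\nu\in\HH$, $\nu\ge0$, with the following property, in which $\|v\|_\nu=\int|v|\nu\,d\mu$. For every non-negative $v\in\HH$ there is a measurable $s:\D\to[-1,1]$ with
\begin{equation}\label{expand}
\|\T_K(sv)\|_\nu\ge A\|v\|_\nu .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\KG A<t<r(K)$, take $U$ from Lemma \ref{lem-dual}, and set $\nu=|U|$. Let $a=U/|U|$ and $b=\T_K^*U/|\T_K^*U|$, with $0/0=0$. The kernel $k(x,z)=\nu(x)K(x,z)v(z)$ is integrable, and
\[
\iint k(x,z)\langle a(x),b(z)\rangle\,d\mu(x)\,d\mu(z)=\int v\,|\T_K^*U|\,d\mu\ge t\|v\|_\nu .
\]
By Theorem \ref{thm-gi}, $\sup_s\|\T_K(sv)\|_\nu\ge(t/\KG)\|v\|_\nu$. Since $t/\KG>A$, some $s$ satisfies \eqref{expand}.
\end{proof}

\begin{remark}\label{rem-compare}
The constant $r(K)$ is at most each of the two constants used in \cite{fredino}. The weight $w=\one$ gives $r(K)\le\|K\|_{L^2}$. Lemma \ref{lem-dual} gives $t|U(z)|\le\int|K(x,z)||U(x)|\,d\mu(x)$, and integration in $z$ yields $t\le C_K$. Thus $r(K)\le C_K$.
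\end{remark}

\section{A converse to the contraction principle for Fredholm NNs}\label{sec3}

Lemma \ref{lem-exp} makes the state grow if new slopes can be chosen in each layer. With one non-linearity for all layers, the value assigned to an argument is binding whenever that argument recurs, and the Lipschitz condition also constrains its neighbours. We show that this costs no more than a constant factor. Throughout the section,
\[
q=1+\frac1{\sqrt2},\qquad\text{so that}\qquad C_*=q^2\KG\qquad\text{and}\qquad q^2-q+\tfrac12=q .
\]

\subsection{Node-dependent non-linearities}

\begin{theorem}[Exponential divergence]\label{thm-blowup}
Let $K\in L^2(\mu\otimes\mu)$ and $Lr(K)>C_*$. There are a node-dependent $L$-Lipschitz non-linearity $\varphi$, with $\varphi(\cdot,0)=0$, and a constant $c>0$ such that the layers $x_M=\F_M(\one;\varphi)$ satisfy
\[
\|x_M\|\ge cq^M\qquad\text{and}\qquad\|x_M-x_{M-1}\|\ge cq^M\qquad(M\ge1).
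\]
\end{theorem}

\begin{proof}
Choose $A<r(K)/\KG$ with $LA\ge q^2$, and take $\nu$ from Lemma \ref{lem-exp}. We construct $\varphi$ and the layers together. Set $x_0=\one$, $I_{-1}(z)=\{0\}$ and $\varphi(z,0)=0$. Once $x_0,\dots,x_n$ are known, let $I_n(z)$ be the smallest interval containing $0,x_0(z),\dots,x_n(z)$, and put
\[
\ell_n=\int|I_n(z)|\,\nu(z)\,d\mu(z),\qquad d_n(z)=\dist\big(x_n(z),I_{n-1}(z)\big).
\]
Then $|I_n|=|I_{n-1}|+d_n$, and so $\|d_n\|_\nu=\ell_n-\ell_{n-1}$.

Suppose that $x_0,\dots,x_n\in\HH$ are known and that $\varphi(z,\cdot)$ has been defined on $I_{n-1}(z)$. Let $p_n(z)$ be the point of $I_{n-1}(z)$ nearest to $x_n(z)$, and let $s_n$ be given by Lemma \ref{lem-exp} for $v=d_n$. For a sign $\sigma_n\in\{-1,1\}$, the same at all nodes, extend $\varphi$ by
\begin{equation}\label{extend}
\varphi(z,t)=\varphi(z,p_n(z))+L\sigma_ns_n(z)\,|t-p_n(z)|,\qquad t\in I_n(z)\setminus I_{n-1}(z).
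\end{equation}
The extension is $L$-Lipschitz on $I_n(z)$ and changes no earlier layer. The next layer is
\begin{equation}\label{next}
x_{n+1}=a_n+\sigma_nb_n,\qquad a_n=\one+\T_K\varphi(p_n),\qquad b_n=L\T_K(s_nd_n).
\end{equation}
We have no control over $a_n$. However, for any interval $I$ and real numbers $a,b$,
\[
\dist(a+b,I)+\dist(a-b,I)\ge2|b|-|I| .
\]
Integrating against $\nu$, we see that one of the two signs gives $\|d_{n+1}\|_\nu\ge\|b_n\|_\nu-\ell_n/2$. We choose that sign. Since $\|b_n\|_\nu\ge LA\|d_n\|_\nu$, we obtain
\begin{equation}\label{rec}
\ell_{n+1}\ge\tfrac12\ell_n+q^2(\ell_n-\ell_{n-1}).
\end{equation}

We have $\ell_{-1}=0<\ell_0$. If $\ell_n\ge q\ell_{n-1}$, then \eqref{rec} gives $\ell_{n+1}\ge(\frac12+q^2-q)\ell_n=q\ell_n$. By induction,
\begin{equation}\label{growth}
\ell_{n+1}\ge q\ell_n\qquad\text{and}\qquad\|d_n\|_\nu\ge(1-1/q)\ell_n\qquad(n\ge0).
\end{equation}
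Finally, extend $\varphi(z,\cdot)$ by continuity to the closure of $\bigcup_nI_n(z)$, and by constants beyond it. The result is measurable in $z$, since $\varphi(z,t)$ is the limit of its values at the points of $I_n(z)$ nearest to $t$. For $M\ge1$, both $0$ and $x_{M-1}(z)$ lie in $I_{M-1}(z)$. Hence $|x_M|$ and $|x_M-x_{M-1}|$ are at least $d_M$. The theorem follows from \eqref{growth} and $\|d_M\|_\nu\le\|\nu\|\,\|d_M\|$.
\end{proof}

\subsection{A single non-linearity at all nodes}

We now return to the architecture of \cite{fredino}, in which all nodes share one function $G$. The input can move different nodes to different parts of the graph of $G$, and this allows us to use the preceding construction.

\begin{theorem}[Converse for Recurrent Fredholm NNs]\label{thm-main}
Let $Lr(K)>C_*$. In each of the following statements, $G:\R\to\R$ is bounded and $L$-Lipschitz.
\begin{itemize}
\item[1.] Suppose that $B=\operatorname{ess\,sup}_x\|K(x,\cdot)\|<\infty$, as holds for bounded kernels and on every grid. There are $G$, depending only on $L$, and $c>0$ such that, for infinitely many $M$,
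\[
\sup_{g\in\HH}\|\F_M(g;G)-\F_{M-1}(g;G)\|\ge c .
\]
\item[2.] On a grid, there are $G$ and $g$ such that $f=g$ is an unstable solution of $f=g+WG(f)$. More precisely, there is a sequence $(f_n)_{n\le0}$ with $f_{n+1}=g+WG(f_n)$, $f_0\ne g$, and $f_n\to g$ as $n\to-\infty$.
\item[3.] On a grid, if $W$ has no zero entry, there are $G$ and $g$ such that $\F_M(\cdot\,;G)$ converges uniformly on none of the segments $\{g+\lambda\one:0\le\lambda\le\lambda_0\}$, $\lambda_0>0$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf 1.} Let $\mathcal U$ be the set of $L$-Lipschitz functions $\R\to[-L,L]$. It is compact and metrizable for locally uniform convergence. Take a dense sequence $(G_j)$ in $\mathcal U$ in which each term occurs infinitely often. Place translates of the graphs of $G_j|_{[-j,j]}$ one after another, leaving gaps of length $2$. Join them linearly, and extend by a constant to the left. This defines $G\in\mathcal U$ whose translates are dense in $\mathcal U$, in the manner of Birkhoff's universal functions.

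Let $\psi$ be any node-dependent non-linearity with $\psi(z,\cdot)\in\mathcal U$. By compactness, for each $k$ finitely many translates of $G$ approximate all of $\mathcal U$ within $1/k$ on $[-k,k]$. Choosing the first suitable translate at each $z$ gives a simple function $\tau_k$ such that $\psi_k(z,t)=G(\tau_k(z)+t)$ tends to $\psi(z,t)$ for all $z$ and $t$. For $h\in\HH$ and every fixed $n$,
\begin{equation}\label{transfer}
\F_n(\tau_k+h;G)-\tau_k=\F_n(h;\psi_k)\longrightarrow\F_n(h;\psi)\qquad(k\to\infty).
\end{equation}
Both assertions follow by induction on $n$. For the limit, use dominated convergence and
$\|\psi_k(u_k)-\psi(u)\|\le L\|u_k-u\|+\|\psi_k(u)-\psi(u)\|$.

Now take $\varphi$ and $x_n$ from Theorem \ref{thm-blowup}, and fix $1<\theta<q$. Since $\theta^{-n}\|x_n\|\to\infty$, there are infinitely many $M$ such that $\|x_M\|\ge1$ and $\|x_n\|\le\theta^{n-M}\|x_M\|$ for all $n\le M$. For such an $M$ put $R=(1+BL)\|x_M\|$. The Cauchy--Schwarz inequality gives $\|x_n\|_\infty\le R$ for $n\le M$. Define $\psi(z,t)=\varphi(z,Rt)/R$ for $|t|\le1$, and extend it by constants. Then $\psi(z,\cdot)\in\mathcal U$ and $\F_n(\one/R;\psi)=x_n/R$ for $n\le M$. By \eqref{transfer}, the supremum in the statement is at least
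\[
\frac{\|x_M-x_{M-1}\|}{R}\ge\frac{1-1/\theta}{1+BL}.
\]

{\bf 2.} We begin with two reductions, which also serve for statement 3. First, it is enough to find bounded node-dependent non-linearities $\varphi_1,\dots,\varphi_N$. Indeed, given $R>0$, choose $\tau_1,\dots,\tau_N$ far apart, set $G(\tau_i+t)=\varphi_i(t)$ for $|t|\le R$, interpolate linearly and extend by constants. For large $R$, translation by $\tau=(\tau_i)$ turns all orbits of $\varphi$ with inputs and initial states in a given bounded set into orbits of $G$.

Second, we may assume that $\nu>0$ at every node. We give the other nodes the zero non-linearity, so that they influence nothing, and delete them. Property \eqref{expand}, which is all that we use, persists for the remaining principal submatrix. Now $\|\cdot\|_\nu$ is a norm on $\R^N$. Below, $C$ and $c$ denote positive constants independent of the layer.

In the construction of Theorem \ref{thm-blowup} we have $d_n\le|x_n|\le|I_n|$ and $\|x_{n+1}\|_\nu\le\ell_0+C\|x_n\|_\nu$. Together with \eqref{growth}, this gives
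\begin{equation}\label{compare}
(1-1/q)\ell_n\le\|x_n\|_\nu\le\ell_n,\qquad q\ell_n\le\ell_{n+1}\le C\ell_n .
\end{equation}
We rescale at layer $k$ and let $k\to\infty$. By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a subsequence along which
\[
\frac{\varphi_i(\ell_kt)}{\ell_k}\to\psi_i(t),\qquad\frac{x_{k+n}}{\ell_k}\to y_n,\qquad\frac{\ell_{k+n}}{\ell_k}\to R_n,
\]
locally uniformly in $t$ and for every $n\le0$. The rescaled input $\one/\ell_k$ tends to zero. Therefore $\psi(0)=0$, $R_0=1$, and
\begin{equation}\label{backward}
y_{n}=W\psi(y_{n-1}),\qquad(1-1/q)R_n\le\|y_n\|_\nu\le R_n,\qquad q\le R_{n}/R_{n-1}\le C .
\end{equation}
In particular, $y_0\ne0$ and $y_n\to0$ as $n\to-\infty$. Make each $\psi_i$ constant on either side of an interval containing all the $y_n(i)$. The first reduction then proves the statement, with $g=\tau$ and $f_n=\tau+y_n$.

{\bf 3.} The network cannot be started at $y_n$, because a change of input acts in every layer. We first make the orbit $(y_n)$ insensitive to small perturbations. We then add a fixed number of initial layers that steer a small change of input onto it.

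\emph{Separating the values.} Choose $L'<L$ and $A<r(K)/\KG$ with $L'A>q^2$, and make the two reductions above. Let $\|W\|_\nu$ be the operator norm for $\|\cdot\|_\nu$. Choose $\varepsilon>0$ such that
\[
L_1:=(1+\varepsilon)L'<L,\qquad L'(A-\varepsilon\|W\|_\nu)\ge q^2 .
\]
Run the construction of Theorem \ref{thm-blowup} with $L'$ in place of $L$, and with one change. After choosing $\sigma_n$, let $j$ be a node at which $d_n$ is largest, and replace $\sigma_ns_n$ in \eqref{extend} by $\sigma_ns_n+\theta_ne_j$, where $|\theta_n|\le\varepsilon$. This moves $x_{n+1}$ by $\theta_nL'd_n(j)We_j$, whose norm is at most $\varepsilon L'\|W\|_\nu\|d_n\|_\nu$. Hence \eqref{rec}, \eqref{growth} and \eqref{compare} hold for all choices of the $\theta_n$, and $\varphi$ is $L_1$-Lipschitz.

Since $W$ has no zero entry and $d_n(j)\ge c\ell_n$, each coordinate $x_{n+1}(i)$ is an affine function of $\theta_n$ whose range has length at least $c\ell_n$. On the other hand, $|x_m(i)|\le Cq^{m-n}\ell_n$ for $m\le n$. For $0<\delta<1/2$, the $\delta\ell_n$-neighbourhood of $\{x_0(i),\dots,x_n(i)\}$ therefore has length at most $C\delta\log(1/\delta)\ell_n$. If $\delta$ is small enough, independently of $n$, we can choose $\theta_n$ so that all $N$ coordinates avoid these neighbourhoods. Passing to the limit as before, we obtain \eqref{backward} with an $L_1$-Lipschitz $\psi$, and a constant $\delta_1>0$ such that
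\begin{equation}\label{sep}
|y_n(i)-y_m(i)|\ge\delta_1R_n\qquad(m<n\le0,\ 1\le i\le N).
\end{equation}

\emph{Flattening the non-linearity.} Put $u_n=\psi(y_n)$ and $\gamma=\frac12\delta_1(1-L_1/L)$, and define
\begin{equation}\label{plateau}
\chi_i(t)=u_n(i)\qquad\text{for }|t-y_n(i)|\le\gamma R_n,\quad n\le0 .
\end{equation}
By \eqref{sep}, the intervals with indices $m<n$ are at distance at least $(L_1/L)|y_n(i)-y_m(i)|$ from each other. Thus $\chi_i$ is well defined and $L$-Lipschitz on their union. Extend it to an $L$-Lipschitz function on $\R$ that vanishes outside an interval $[-a,a]$ containing all these intervals. We may later make $a$ as small as we wish, by replacing $(\chi,y_n,u_n,R_n)$ with $(\eta\chi(\cdot/\eta),\eta y_n,\eta u_n,\eta R_n)$ for small $\eta>0$.

Choose $n_k\to-\infty$ such that the bounded sequence $u_{n_k-1}/R_{n_k}$ has a limit $u^*$. Then $y_{n_k}/R_{n_k}\to Wu^*$. Neither $\gamma$ nor $u^*$ is affected by the rescaling.

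\emph{Amplifying the input.} We claim that there are diagonal matrices $D_0,\dots,D_m$, with entries in $[-L,L]$, such that the vectors $\xi_0=\one$, $\xi_{p+1}=\one+WD_p\xi_p$ satisfy
\begin{equation}\label{amplify}
D_m\xi_m=(2/\gamma)u^* .
\end{equation}
By \eqref{expand} for $v=|\xi_p|$, followed by a choice of overall sign, we can arrange that $\|\xi_{p+1}\|_\nu\ge LA\|\xi_p\|_\nu$. Since $LA>1$, some coordinate $j$ eventually becomes as large in modulus as we wish. One further step, with the matrix $Le_je_j^\top$, makes every coordinate large in modulus, because $W$ has no zero entry. Call the resulting vector $\xi_m$. Then \eqref{amplify} can be solved for $D_m$, which proves the claim.

Let $h=-We_1$, a vector with no zero coordinate, and fix $0<\zeta<\min\{\frac13,\frac L2\min_i|h_i|\}$. For each $i$, the intervals
\[
\big\{t:|t-\zeta^ph_i|\le\tfrac12\zeta^p|h_i|\big\},\qquad0\le p\le m,
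\]
are disjoint. By the choice of $\zeta$, there are $L$-Lipschitz functions $\beta_i$, supported in their union and affine with slope $(D_p)_{ii}$ near $\zeta^ph_i$, such that
\[
\beta(\zeta^ph)=-\zeta^{p+1}e_1\quad(p<m),\qquad\beta(\zeta^mh)=0 .
\]
Rescale $\chi$ so that $a<\frac12\zeta^m\min_i|h_i|$. Then $\Phi_i(t)=(e_1)_i+\beta_i(t)+\chi_i(t)$ is bounded and $L$-Lipschitz. With input $h+\lambda\one$, its layer map is
\[
x\longmapsto\lambda\one+W\beta(x)+W\chi(x).
\]
For small $\lambda>0$, induction gives $\F_p(h+\lambda\one;\Phi)=\zeta^ph+\lambda\xi_p$ for $p\le m$. By \eqref{amplify},
\[
\F_{m+1}(h+\lambda\one;\Phi)=\lambda\one+(2\lambda/\gamma)Wu^* .
\]
Take $\lambda_k=\gamma R_{n_k}/2$. For large $k$, this layer is within $\gamma R_{n_k}$ of $y_{n_k}$ in every coordinate. By \eqref{plateau}, the subsequent layers are exactly $y_n+\lambda_k\one$, for $n=n_k+1,\dots,0$. With $M_k=m+1-n_k$, we conclude that
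\[
\F_{M_k}(h+\lambda_k\one;\Phi)-\F_{M_k-1}(h+\lambda_k\one;\Phi)=y_0-y_{-1}\ne0 .
\]
Since $\lambda_k\to0$ and $M_k\to\infty$, the statement follows, with $g=\tau+h$.
\end{proof}

\subsection{Monotone non-linearities and Krasnosel'skii--Mann layers}

The proof of \eqref{rec} used no information about the term $a_n$ in \eqref{next}. It therefore covers other ranges of slopes, and the relaxed layers used in \cite{fnn,fredino} for linear equations.

\begin{corollary}[Slope-restricted and relaxed networks]\label{cor}
Let $\alpha\le0\le\beta$ and $0<\kappa\le1$, and suppose that $\kappa(\beta-\alpha)r(K)>2C_*$. On a grid, there are an input $g$ and a bounded $G$, with all difference quotients in $[\alpha,\beta]$, for which
\[
f\longmapsto(1-\kappa)f+\kappa\big(g+WG(f)\big)
\]
has an unstable fixed point.
\end{corollary}

\begin{proof}
Set $L=(\beta-\alpha)/2$, choose $A<r(K)/\KG$ with $\kappa LA\ge q^2$, and delete the nodes where $\nu=0$ as before. Add $\frac12(\alpha+\beta)(t-p_n(z))$ to the right side of \eqref{extend}, so that the slopes lie in $[\alpha,\beta]$. The relaxed iteration gives $x_{n+1}=a_n+\sigma_n\kappa b_n$, with a new $a_n$ that is still independent of $\sigma_n$. Hence \eqref{rec} and \eqref{compare} hold.

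Rescaling gives $\psi$, with $\psi(0)=0$, and a non-zero orbit of $y\mapsto(1-\kappa)y+\kappa W\psi(y)$ that tends to $0$ geometrically as $n\to-\infty$. Its coordinates at the deleted nodes are recovered from $y_n=\kappa\sum_{j\ge0}(1-\kappa)^jW\psi(y_{n-1-j})$. To obtain a single function, set $G(\tau_i+t)=v_i+\psi_i(t)$ on long disjoint intervals. Choose the constants $v_i$ so that $G$ extends continuously by constants between and beyond them. For $g=\tau-Wv$, the point $\tau$ is an unstable fixed point.
\end{proof}

In the terminology of recurrent networks, $W$ is \emph{absolutely stable} if $f\mapsto g+WG(f)$ has a globally asymptotically stable fixed point for every $g$ and every non-decreasing $1$-Lipschitz $G$. Proposition \ref{prop-suff} and Corollary \ref{cor} give, for any number of neurons,
\[
r(K)<1\ \Longrightarrow\ W\text{ is absolutely stable}\ \Longrightarrow\ r(K)\le2C_*<10.4 .
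\]

\section{Examples}\label{sec4}

Every real square matrix is the weight matrix of a kernel on a grid, so we specify $W$ directly and write $r(W)$. The first example shows that $r$ cannot be replaced in our theorems by either of the constants in Remark \ref{rem-compare}.

\begin{example}[The Hilbert--Schmidt and row-sum conditions]\label{ex-had}
Let $W$ be an $N\times N$ Hadamard matrix divided by $\sqrt N$. It is orthogonal, so $r(W)=1$, and the network converges whenever $L<1$. However, $\|K\|_{L^2}=C_K=\sqrt N$. Reweighting does not help. A diagonal similarity produces entries of modulus $t_i/(t_j\sqrt N)$, with $t_i>0$. Their squares have sum at least $N$, and the row with the largest $t_i$ has sum at least $\sqrt N$.
\end{example}

The next example bounds the best possible threshold from below.

\begin{example}[The threshold is at least $\KG$]\label{ex-kg}
Let $\varepsilon>0$. By the definition of $\KG$, there are an $m\times m$ matrix $T$ with $\|T\|_{\ell^\infty\to\ell^1}=1$ and unit vectors $b_j$ such that
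\[
\gamma:=\sum_i\alpha_i>\KG-\varepsilon,\qquad\alpha_i=\Big|\sum_jT_{ij}b_j\Big| .
\]
After a small perturbation we may assume that $T$ has no zero entry. Index $m^2$ nodes by pairs, and set $W_{(i,j),(i',j')}=T_{ij'}$. For the absolute norm $\|u\|_*=\max_j\sum_i|u(i,j)|$ we have
\[
\|Wu\|_*=\sum_i\Big|\sum_{j'}T_{ij'}\sum_{i'}u(i',j')\Big|\le\|u\|_* .
\]
So Proposition \ref{prop-suff} applies for all $L<1$. On the other hand, the vector field $U(i,j)=\alpha_ib_j$ satisfies $|WU|=\gamma|U|$ at every node. Squaring and summing against any weight gives $r(W)\ge\gamma$. Thus $C_*$ cannot be replaced by a number smaller than $\KG$ in Theorem \ref{thm-blowup} or in any part of Theorem \ref{thm-main}.
\end{example}

In Example \ref{ex-kg} the layers still contract in some norm. The following network converges only because all its layers share the same non-linearity.

\begin{example}[Convergence without a contracting norm]\label{ex-six}
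In $\R^6$ let
\[
a=(1,0,1,1,1,1),\qquad b=(0,1,1,1,-1,-1),\qquad c=(0,1,1,-1,1,-1),
\]
and put $W=\frac15(ba^\top+ac^\top)$. The three vectors have the same Euclidean length, and $a$ is orthogonal to $b$ and $c$. Hence $W$ is a partial isometry with $Wa=b$ and $Wc=a$.

Let $D$ be a diagonal sign matrix with $Db=c$. Then $(WD)Wa=a$. For $G(t)=L\min\{|t|,1\}$, both $LW$ and $LWD$ occur as Jacobians of $f\mapsto g+WG(f)$. This map therefore has Lipschitz constant at least $L$ in every norm. Moreover, if $L>1$, layers alternating between these two Jacobians produce exponential growth.

Nevertheless, there is an $L>1$ such that the network converges geometrically, uniformly in $g$, for every bounded $L$-Lipschitz $G$. To see this, let $\varphi$ be node-dependent and $1$-Lipschitz, with $\varphi(0)=0$. Let $x_0\ne0$, $u_n=\varphi(x_n)$ and $x_{n+1}=Wu_n$. We claim that $|x_3|<|x_0|$ in the Euclidean norm.

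Otherwise all four lengths are equal. For $n=1,2$ we can then write $x_n=sa+tb$ and $u_n=s'a+t'c$, and $|u_n(i)|=|x_n(i)|$ for all $i$. Nodes $1$ and $2$ give $|s'|=|s|$ and $|t'|=|t|$. Nodes $3$ and $4$ give $|s'+t'|=|s'-t'|$, so $s't'=0$. It follows that $(x_1,u_1)$ and $(x_2,u_2)$ are, in some order, of the forms $(sa,s'a)$ and $(tb,t'c)$, where the four coefficients have the same non-zero modulus. The vectors $sa$ and $tb$ agree at nodes $3,4$ or at nodes $5,6$. Since $\varphi$ is the same in both layers, $s'a$ and $t'c$ agree at that pair of nodes too. This gives $s'=t'=-s'$, a contradiction.

By compactness and scaling, there is $\rho<1$ such that $|x_3|\le\rho|x_0|$ for all such $\varphi$ and $x_0$. By continuity, this remains true with a larger $\rho<1$ when $W$ is replaced by $LW$, for some $L>1$. For a bounded $L$-Lipschitz $G$, Brouwer's theorem gives a solution $f$, and $|f-g|$ is bounded independently of $g$. Applying the estimate to $\varphi_i(t)=(G(f_i+t)-G(f_i))/L$ proves the assertion.
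\end{example}

Finally, the converse concerns the network, and has no analogue for the solvability of the equation. We use the continuous version of a matrix example of Rump \cite{rump}.

\begin{example}[Unique solvability for every Lipschitz constant]
Let $K(x,z)=\operatorname{sign}(x-z)$ on $[0,1]$. The operator $\T_K$ is skew-adjoint and non-zero, so its spectral radius is positive, and hence so is $r(K)$. With $v=f-g$, equation \eqref{fie} is equivalent to
\[
v'=2G(g+v),\qquad v(0)+v(1)=0 .
\]
A scalar flow preserves order, so $v(0)\mapsto v(0)+v(1)$ is an increasing homeomorphism of $\R$. The FIE therefore has exactly one solution for every $g\in\HH$ and every Lipschitz $G$, however large $Lr(K)$ is.
\end{example}

\section{Conclusions \& Discussion}\label{sec5}

The contraction hypotheses of \cite{fredino} can be weakened to $Lr(K)<1$, and the gain can be a factor $\sqrt N$ on $N$ nodes. For kernels with rows bounded in $L^2$, no condition on $K$ and $L$ that guarantees uniform convergence for all bounded $L$-Lipschitz non-linearities can gain a further factor of $5.2$. On a grid, $r(W)<t$ holds exactly when $t^2P-W^\top PW$ is positive definite for some positive diagonal matrix $P$. The largest admissible Lipschitz constant can thus be located, within that factor, by semidefinite programming. For training, the parametrization $W=P^{-1/2}VP^{1/2}$ with $L\|V\|_2<1$ guarantees convergence, and it contains $W/5.2$ for every $W$ that is stable for all $L$-Lipschitz non-linearities.

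Our non-linearities are constructed for the purpose, so the theorems give no converse for one prescribed activation such as $\tanh$. Two questions also remain open. The first is the best threshold, which lies between $\KG$ and $(\frac32+\sqrt2)\KG$. The second concerns node-independent $G$, for which we proved non-uniform convergence and instability, but not divergence at a single input. We do not know whether $Lr(K)$ above some absolute constant forces such divergence, for instance through a periodic orbit.

\end{document}
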